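# Universal Solutions for Exchange-Repairs: Size and Recognition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exchange-repair certain answers (XR-certain answers) of ten Cate, Halpert and Kolaitis give meaning to target queries when a source instance has no solution. They are defined one query at a time, whereas the purpose of data exchange is to materialize a target instance. We ask what it costs to materialize one instance that returns the XR-certain answers of all conjunctive queries. For schema mappings specified by source-to-target tgds, weakly acyclic target tgds and target egds, such an *XR-universal solution* always exists and has at most doubly exponential size.

We first prove a trichotomy for target schemas with functional dependencies. In the worst case over the source-to-target tgds, the smallest XR-universal solution has polynomial, singly exponential or doubly exponential size, and a syntactic test tells which. We give a similar classification for copy mappings, that is, for ordinary consistent query answering. A single key on a ternary relation already forces size $2^{2^{\Theta(n)}}$. We then show that recognizing XR-universal solutions is 2NEXPTIME-complete in data complexity, and hard for a fixed copy mapping with one key. The same holds for deciding whether two inconsistent databases have the same consistent answers to all conjunctive queries.

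## 1 Introduction and Summary of Contributions

A schema mapping describes how data over a source schema is to be restructured under a target schema. The theory of data exchange rests on universal solutions [9]. For weakly acyclic mappings, if a source instance has a solution, then it has one of polynomial size from which the certain answers of every conjunctive query can be read. That instance is materialized, and the source is no longer needed.

If the source data conflicts with the target constraints, there is no solution. For this case, ten Cate, Halpert and Kolaitis [7] consider the *source repairs*, which are the maximal sub-instances of the source that do have a solution. An answer is *XR-certain* if it is certain for every source repair. They compute these answers by rewriting the mapping and the query into a problem over the source. This leaves open what should be stored in the target.

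Consider a mapping that copies the relations $\mathrm{Ship}(\mathit{order},\mathit{carrier})$ and $\mathrm{Hub}(\mathit{carrier},\mathit{city})$ to a target in which *order* is a key of Ship. Let

$$I=\{\mathrm{Ship}(o,c_1),\ \mathrm{Ship}(o,c_2),\ \mathrm{Hub}(c_1,\mathit{oslo}),\ \mathrm{Hub}(c_2,\mathit{oslo})\}.$$

There are two source repairs. Storing either one asserts a carrier that is not certain. Storing their intersection loses the XR-certain answer $(o,\mathit{oslo})$ of the query $\exists z\,(\mathrm{Ship}(x,z)\wedge \mathrm{Hub}(z,y))$. However, if $N$ is a null, then

$$J=\{\mathrm{Ship}(o,N),\ \mathrm{Hub}(N,\mathit{oslo}),\ \mathrm{Hub}(c_1,\mathit{oslo}),\ \mathrm{Hub}(c_2,\mathit{oslo})\}$$

satisfies the key and returns exactly the XR-certain answers of every conjunctive query. We call such an instance an *XR-universal solution*.

How large must XR-universal solutions be, and how hard are they to recognize? Since the XR-certain answers of a fixed conjunctive query are in coNP [7], one might expect a single exponential to suffice. It does not, even for the mapping above.

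### 1.1 Summary of Contributions

Section 3 records that, for weakly acyclic mappings, XR-universal solutions are obtained from a direct product. This is an adaptation of Wijsen's *nuclei* [16, 17], and it gives the upper bound $2^{2^{O(n)}}$ for sources with $n$ facts.

In Section 4, we classify all target schemas whose constraints are functional dependencies. In the worst case over the source-to-target tgds, the size is polynomial, $2^{n^{\Theta(1)}}$, or $2^{2^{n^{\Theta(1)}}}$ (Theorem 4.1). We also classify copy mappings (Theorem 4.2). The two classifications differ on one class of schemas, for which repairing the source can cost an exponential more than repairing the materialized target.

In Section 5, we show that recognizing an XR-universal solution is 2NEXPTIME-complete for a fixed copy mapping with one key (Theorem 5.1). For the same mapping, it is 2NEXPTIME-complete to decide whether two source instances have the same XR-certain answers to all conjunctive queries.

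## 2 Preliminaries

### 2.1 Instances and Homomorphisms

An *instance* is a finite set of facts over constants and nulls. Its *size* is its number of facts. Source instances contain no nulls. A *homomorphism* $J\to J'$ preserves facts and fixes constants. We write $J\equiv J'$ if there are homomorphisms in both directions.

Every instance $J$ has a *core* [10]. This is a sub-instance onto which $J$ retracts and all of whose endomorphisms are bijective. No instance equivalent to $J$ is smaller than the core.

For a conjunctive query (CQ) $q$, let $q{\downarrow}(J)$ be the set of its null-free answers on $J$. We allow constants in queries. This is only a convenience, since they can be replaced by free variables. Two instances have the same null-free answers to all CQs if and only if they are homomorphically equivalent. To see this, read each instance as a Boolean query whose variables are its nulls.

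### 2.2 Schema Mappings and Exchange-Repairs

A *tgd* has the form $\varphi(\mathbf x)\to\exists\mathbf y\,\psi(\mathbf x,\mathbf y)$, and an *egd* has the form $\varphi(\mathbf x)\to x_i=x_j$. Here $\varphi$ and $\psi$ are conjunctions of constant-free atoms. A tgd is *GAV* if its right-hand side is one atom with no existential variables.

Throughout, $\mathcal M=(\mathbf S,\mathbf T,\Sigma_{st},\Sigma_t)$ is a fixed schema mapping in which $\Sigma_{st}$ is a set of source-to-target tgds and $\Sigma_t$ consists of egds and a weakly acyclic set of tgds. We use the following facts from [9]. The chase decides in polynomial time whether a source instance has a solution. If it has one, the chase produces a universal solution $U$ of polynomial size, and the certain answers of each CQ $q$ are $q{\downarrow}(U)$.

A *source repair* of $I$ is a maximal sub-instance $r\subseteq I$ that has a solution [7]. We write $U_r$ for its universal solution. For a CQ $q$, the XR-certain answers are

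$$\text{XR-certain}(q,I,\mathcal M)=\bigcap_r q{\downarrow}(U_r).$$

In a *copy mapping*, $\Sigma_{st}$ copies each source relation to a target relation, and we identify the two schemas. If $\Sigma_t$ consists of egds, then $U_r=r$, and the XR-certain answers are the consistent answers of [2], as observed in [7].

### 2.3 Functional Dependencies

A *functional dependency* (FD) $X\to A$ on a relation is the egd stating that facts that agree on the attributes $X$ agree on $A$. We allow $X=\emptyset$. The FD is *trivial* if $A\in X$.

Given a set $\Delta$ of FDs, a set of attributes is *closed* if it contains every attribute that it determines. Two facts of a relation violate $\Delta$ exactly when the set of attributes on which they agree is not closed.

## 3 Framework and Related Work

### 3.1 XR-Universal Solutions

**Definition 3.1.** A target instance $J$ is an *XR-universal solution* for $I$ if $J\models\Sigma_t$ and $q{\downarrow}(J)=\text{XR-certain}(q,I,\mathcal M)$ for every CQ $q$. Let $s_{\mathcal M}(n)$ be the least $s$ such that every source instance with at most $n$ facts has an XR-universal solution of size at most $s$.

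If $I$ has a solution, these are exactly its universal solutions. None of our lower bounds depends on the requirement $J\models\Sigma_t$.

Let $P(I)$ be the direct product of the instances $U_r$. Its elements are tuples $(u_r)_r$ indexed by the source repairs, and a fact holds if it holds in every coordinate. For a constant $c$, the tuple $(c,\dots,c)$ is identified with $c$. All other tuples are nulls.

**Proposition 3.2.** *Let $I$ have $n$ facts.*

1. *$P(I)$ is an XR-universal solution for $I$, and it can be computed in time $2^{2^{O(n)}}$.*
2. *A target instance $J$ is an XR-universal solution for $I$ if and only if $J\models\Sigma_t$ and $J\equiv P(I)$.*
3. *The core of $P(I)$ is a smallest XR-universal solution for $I$.*

*Proof.* A match of a CQ in $P(I)$ is the same thing as a family of matches, one in each $U_r$. Hence $q{\downarrow}(P(I))=\bigcap_r q{\downarrow}(U_r)$, and $P(I)$ satisfies every tgd and egd that holds in all $U_r$. There are at most $2^n$ factors, each of polynomial size. This proves (1), and (2) follows from Section 2.1. For (3), note that tgds and egds are preserved under retractions. ∎

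A target instance maps homomorphically to $P(I)$ if and only if it maps to every $U_r$.

### 3.2 Related Work

The closest earlier work is by Wijsen [16, 17]. He introduced the *nucleus*, a single database that yields the consistent answers to a class of queries. He constructed nuclei for CQs and full dependencies under update-based repairs, and he showed that constructing them is intractable in general. Definition 3.1 transfers his notion to exchange-repairs, and we claim no novelty for Proposition 3.2. Greatest lower bounds of this kind also underlie the treatment of certain answers as objects in incomplete databases [1, 3, 12].

To our knowledge, the size lower bounds in these lines of work are singly exponential. We know of no earlier classification of the size of nuclei, and of no tight bound for recognizing them.

Other representations of repairs are much smaller. The canonical disjunctive database of [14] has linear size for one key and at most exponential size in general. The methods of [7, 8] use disjunctive logic programs. These representations cannot be queried as ordinary instances.

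Deciding whether the product of an explicitly listed family of structures maps to a given structure is NEXPTIME-complete, as shown by Willard [18] and by ten Cate and Dalmau [6]. Section 5 borrows from them the idea of spreading a binary counter over the factors. We face two further obstacles. The factors must be the exponentially many repairs of one small instance. Moreover, the product must have a small equivalent instance whenever the answer is positive, even though homomorphisms fix constants.

Some of our tools are classical. Lemma 4.4 is a fooling-set argument [5]. Lemma 4.6 is in the spirit of Hall's work on powers of simple groups [11], and it uses commutators as conjunctions, as in [4]. Our encoding of graphs under arbitrary FDs resembles the fact-wise reductions used in [13].

## 4 The Size of XR-Universal Solutions

In this section, $\Sigma_t$ is a set $\Delta$ of FDs. For a target relation $R$, let $K_R$ be the closure of the empty set of attributes. We call these attributes *pinned* and the others *free*. The *width* of $R$ is its number of free attributes.

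We say that $R$ is *branching* if some superset of $K_R$ is not closed. A branching relation has width at least 2. If it has exactly two free attributes $A$ and $B$, then $\Delta$ implies $A\to B$ or $B\to A$. We then call $R$ *two-way* if both are implied, and *one-way* otherwise.

The pair $(\mathbf T,\Delta)$ has

- **type I** if all FDs are trivial or all relations have width at most 1;
- **type II** if exactly one relation has width at least 2, that relation is branching of width 2, and either it is two-way or no relation has width 1;
- **type III** otherwise.

**Theorem 4.1.** *Let $\mathcal M$ range over the schema mappings with target schema $\mathbf T$ and target constraints $\Delta$.*

1. *For type I, $s_{\mathcal M}(n)\le n^{O(1)}$ for every $\mathcal M$.*
2. *For type II, $s_{\mathcal M}(n)\le 2^{n^{O(1)}}$ for every $\mathcal M$, and $s_{\mathcal M}(n)\ge 2^{\Omega(n)}$ for the copy mapping.*
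3. *For type III, $s_{\mathcal M}(n)\le 2^{2^{O(n)}}$ for every $\mathcal M$, and $s_{\mathcal M}(n)\ge 2^{2^{\Omega(\sqrt n)}}$ for some $\mathcal M$ with GAV tgds. If some relation is branching, this $\mathcal M$ can be taken to be the copy mapping. The lower bound improves to $2^{2^{\Omega(n)}}$ unless there is only one relation of width at least 2 and it is one-way.*

**Theorem 4.2.** *For the copy mapping, $s_{\mathcal M}(n)$ is*

- *$O(n)$ for type I;*
- *$2^{n^{\Theta(1)}}$ for type II, and for type III with no branching relation;*
- *$2^{2^{n^{\Theta(1)}}}$ for type III with a branching relation.*

Figure 1 gives some examples.

| Relations | FDs | Type | Size for the copy mapping |
|---|---|---|---|
| $R(A,B)$ | $A\to B$ | II | $2^{n^{\Theta(1)}}$ |
| $R(A,B)$, $V(C)$ | $A\to B$, $B\to A$ | II | $2^{n^{\Theta(1)}}$ |
| $R(A,B)$, $V(C)$ | $A\to B$ | III | $2^{2^{n^{\Theta(1)}}}$ |
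| $R(A,B)$, $E(C,D)$ | $A\to B$ | III | $2^{2^{\Theta(n)}}$ |
| $R(A,B,C)$ | $A\to B$, $A\to C$ | III | $2^{2^{\Theta(n)}}$ |
| $R(A,B,C)$ | $\emptyset\to A$ | III | $2^{n^{\Theta(1)}}$ |

*Figure 1: Examples of the classification. The fourth row is the mapping of Section 1.*

### 4.1 Upper Bounds

If all FDs are trivial, then $I$ is its own only source repair, and the chase gives the bounds claimed. The bound for type III is Proposition 3.2. The next proposition covers the other cases of types I and II.

**Proposition 4.3.** *If all relations have width at most 1, then $s_{\mathcal M}(n)=O(n)$. For type II, $s_{\mathcal M}(n)\le 2^{n^{O(1)}}$.*

*Proof.* Let $J$ be the core of $P=P(I)$. Since $P\models\Delta$, each nonempty relation of $P$ has a single tuple of values on its pinned attributes. Let $Z$ consist of these values and the constants of $P$. Then $|Z|=O(n)$, and the retraction onto $J$ fixes $Z$.

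View each relation of width 1 as a unary predicate. View the relation of width 2, if there is one, as a partial function $f$. In $P$, the predicates and $f$ are computed coordinatewise. The retraction preserves the arcs of $f$, so $J$ is closed under $f$.

A self-map of $J$ that fixes $Z$ and preserves the predicates and the arcs is an endomorphism, and hence is bijective. Each relation has at most one fact per element, so it suffices to count the elements of $J$.

*Width at most 1.* No two elements outside $Z$ satisfy the same predicates, since one could be mapped to the other. Thus $J$ has $O(n)$ elements.

For type II, let $m=n^{O(1)}$ bound the number of elements of every $U_r$, and put $L=m!$. If $f^m(x)$ is defined, then each of its coordinates lies on a cycle of length at most $m$. Therefore

$$f^{m+L}(x)=f^m(x)\quad\text{whenever } f^m(x)\text{ is defined.}\tag{1}$$

In particular, the length of every cycle divides $L$.

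*The two-way case.* Here $f$ is injective. By (1), each component of $J$ is a cycle with at most $L$ elements or a path with at most $m$ elements. At most $|Z|$ components meet $Z$. The others are pairwise non-isomorphic as labelled graphs, because $J$ is a core.

There are $2^{O(m)}$ labelled paths. A labelled cycle through $x$ is determined by its length and by the sets $\{j\ge0: f^j(x)\notin V\}$, one for each predicate $V$. Such a set is the union of the corresponding sets in the coordinates. It is therefore a union of residue classes with moduli at most $m$, and there are at most $2^{m^2}$ such unions. Hence $J$ has $2^{O(m^2)}$ components, each with at most $L$ elements.

*The case without predicates.* Call an element of $J$ *anchored* if it lies on a cycle or on the forward orbit of an element of $Z$. By (1), these orbits contain at most $|Z|(m+L)$ elements. A cycle that they do not reach lies in a component disjoint from $Z$, and that component maps onto any other cycle of the same length. There is thus at most one such cycle of each length. So at most $|Z|(m+L)+L^2$ elements are anchored.

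If $x$ is unanchored, the elements whose orbits pass through $x$ are also unanchored. They form a tree $T_x$, of height less than $m$ by (1).

Suppose that $x\neq x'$ are unanchored, and that $f(x)=f(x')$ or both values are undefined. Then $T_x$ and $T_{x'}$ are disjoint. Say that $T_x$ is no higher than $T_{x'}$. Mapping $T_x$ level by level into a longest path of $T_{x'}$, and fixing everything else, gives an endomorphism that omits $x$. This is impossible.

It follows that the unanchored elements form paths with at most $m$ elements each. At most one such path leads into each anchored element, and at most one leads nowhere. Hence $J$ has $2^{n^{O(1)}}$ elements. ∎

### 4.2 Separating Queries and Switch Graphs

The arities are fixed, so for lower bounds it suffices to count elements.

**Lemma 4.4.** *Let $(q_\lambda(x))_{\lambda\in\Lambda}$ be unary CQs. Suppose that each query $\exists x\,q_\lambda(x)$ is XR-certain, and that $\exists x\,(q_\lambda(x)\wedge q_\mu(x))$ is not XR-certain for any $\lambda\ne\mu$. Then every XR-universal solution has at least $|\Lambda|$ elements.*

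*Proof.* Each $q_\lambda$ holds of some element, and no element serves two of these queries. ∎

**Lemma 4.5.** *Let $\alpha(x)$ and $\varphi_1(x,y),\dots,\varphi_p(x,y)$ be CQs. Suppose that each $U_r$ has a set $D_r$ of elements with the following properties.*

- *The query $\alpha$ holds of exactly one element $c_r$ of $U_r$, and $c_r\in D_r$.*
- *For each $j$, every element of $D_r$ has exactly one $\varphi_j$-successor in $U_r$, and it lies in $D_r$.*

*For a word $w$ over $\{1,\dots,p\}$, let $c_r\cdot w$ be the element reached from $c_r$ along $w$. Then every XR-universal solution has at least as many elements as there are distinct tuples $(c_r\cdot w)_r$.*

*Proof.* Let $q_w(x)$ say that $x$ is reached along $w$ from an element satisfying $\alpha$. In $U_r$, this CQ holds of $c_r\cdot w$ and of nothing else. Apply Lemma 4.4 with one word for each tuple. ∎

A *switch graph* is given by a permutation $\pi$ of a finite set $D$ and by disjoint pairs $\{u_i,u_i'\}\subseteq D$ for $1\le i\le k$. Its arcs are $(u,\pi(u))$ for all $u\in D$, together with all $(u_i,\pi(u_i'))$ and $(u_i',\pi(u_i))$.

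A *selection* is a function $D\to D$ whose graph consists of arcs. For $a\in\{0,1\}^k$, let $g_a$ be the selection that first exchanges $u_i$ and $u_i'$ for each $i$ with $a_i=1$, and then applies $\pi$.

The maximal sets of arcs with distinct tails are the selections. The maximal sets with distinct tails and distinct heads are the permutations $g_a$. The reason is that the bipartite graph of tails and heads is a disjoint union of single edges and 4-cycles.

Let $W_k$ be the switch graph with $D=\mathbb Z_m$, where $m=2k+4$ and $k\ge1$, with $\pi=(0\ 1\ 2)$, and with pairs $\{2i+2,\,2i+3\}$. Let $f(u)=u+1$.

**Lemma 4.6.** *For $W_k$, the group $\Gamma$ generated by the tuples $(f)_a$ and $(g_a)_a$, indexed by $a\in\{0,1\}^k$, contains $\prod_a\mathrm{Alt}(m)$. In particular, it acts transitively on a set of $m^{2^k}$ tuples, namely $D^{\{0,1\}^k}$.*

*Proof.* We have $g_a^2=\pi^{-1}$ for all $a$. The conjugates of $\pi$ by powers of $f$ are the 3-cycles $(j\ \ j{+}1\ \ j{+}2)$, and these generate $\mathrm{Alt}(m)$. Thus $\Gamma$ contains the constant tuple $(\gamma)_a$ for each $\gamma\in\mathrm{Alt}(m)$.

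For $S\subseteq\{0,1\}^k$, let $N_S$ be the set of $\gamma\in\mathrm{Alt}(m)$ such that $\Gamma$ contains the tuple equal to $\gamma$ on $S$ and to the identity elsewhere. Conjugation by constant tuples shows that $N_S$ is a normal subgroup. Since $\mathrm{Alt}(m)$ is simple, $N_S$ is trivial or is all of $\mathrm{Alt}(m)$. Call $S$ *good* in the latter case.

Good sets are closed under complement, by multiplying with constant tuples. They are closed under intersection, by taking commutators.

Let $\rho_i=(3\ \ 2i{+}2\ \ 2i{+}3)$. The conjugate $g_a\rho_i g_a^{-1}$ is $\rho_i$ if $a_i=0$, and $\rho_i^{-1}$ if $a_i=1$. So $g_a\rho_ig_a^{-1}\rho_i^{-1}$ is the identity if $a_i=0$, and $\rho_i$ if $a_i=1$. Hence $\{a:a_i=1\}$ is good for every $i$, and therefore every singleton is good. ∎

Now suppose that, for some source instance of size $O(k)$, the following two conditions hold.

- The source repairs correspond to selections $g$ of $W_k$, and all $g_a$ occur.
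- In each $U_r$, a CQ $\varphi_1$ defines $g$ on $D$, and a CQ $\varphi_2$ defines $f$ on $D$. Alternatively, $\varphi_2$ defines $f\circ g$ in each $U_r$.

Take $\alpha(x)=\varphi_1(0,x)$. On the repairs $g_a$, the words in $\varphi_1,\varphi_2$ induce all of the finite group $\Gamma$. Lemmas 4.5 and 4.6 then give

$$s_{\mathcal M}(n)\ge 2^{2^{\Omega(n)}}.\tag{2}$$

### 4.3 Lower Bounds with a Branching Relation

In this subsection, $\mathcal M$ is the copy mapping and $R$ is branching. Choose a non-closed set $X\supseteq K_R$, and let $Y$ be its complement. Both $X\setminus K_R$ and $Y$ are nonempty, so we can choose $A\in X\setminus K_R$ and $B\in Y$.

Fix a constant $\kappa$. Encode an arc $(u,v)$ by the $R$-fact $t(u,v)$ that has $\kappa$ on $K_R$, has $u$ on $X\setminus K_R$, and has $v$ on $Y$. The facts for two distinct arcs agree exactly

- on $X$, if the arcs share their tail;
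- on $K_R\cup Y$, if they share their head;
- on $K_R$, otherwise.

Consequently, the repairs of an encoded switch graph are all the selections if $K_R\cup Y$ is closed, and are the permutations $g_a$ otherwise. Let $\varphi_1$ be the projection of $R$ on $(A,B)$. In each repair, it defines the corresponding selection.

**Type II.** Encode the switch graph with $D=\mathbb Z_{2k}$, $\pi(u)=u+1$, and pairs $\{i,-1-i\}$ for $0\le i<k$. If only the pair containing $i$ is exchanged, then $0$ lies on the cycle $0,1,\dots,i,-i,\dots,-1$, which has length $2i+1$. Lemma 4.5, applied to $\varphi_1$ and $\alpha(x)=\varphi_1(0,x)$, gives at least $\mathrm{lcm}(1,3,\dots,2k-1)$ elements. This is $2^{\Omega(k)}$ by Chebyshev's estimate for products of primes.

For type III, one of the following three cases applies.

**Case (a): $R$ has width at least 3.** Encode $W_k$. Choose a third free attribute $C$, and add 1 modulo $m$ to the $C$-value of every fact. This changes no agreement set. The projection on $(A,C)$ defines $f$ if $C\in X$, and $f\circ g$ if $C\in Y$. Thus (2) holds.

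**Case (b): another relation $R'$ has width at least 2.** Encode $W_k$ in $R$. For each $u\in D$, add the $R'$-fact with $\kappa$ on $K_{R'}$, with $u$ on one free attribute, and with $u+1$ on the other free attributes. Any two of these facts agree exactly on $K_{R'}$, so they all belong to every repair. A projection of $R'$ defines $f$, and again (2) holds.

**Case (c): $R$ is one-way and some relation has width 1.** Now $K_R\cup Y$ is closed. So a repair of any encoded directed graph keeps one outgoing arc at each vertex that has one. The relation of width 1, with $\kappa$ on its pinned attributes, encodes an arbitrary unary predicate $V$ without conflicts.

Take two roots $\rho_0,\rho_1$. For each $(i,b)\in\{1,\dots,k\}\times\{0,1\}$, take a new path

$$v_{2k}\to\dots\to v_2\to v_1,$$

with arcs from $v_1$ to both roots. Let $V$ hold at all vertices of this path except $v_{2i-(1-b)}$. The instance has $O(k^2)$ facts. A repair attaches each path to one root.

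For $w\in\{0,1\}^k$, let $\lambda_w(x)$ say that there is a walk $x_{2k}\to\dots\to x_1\to x$ with $V(x_{2j-w_j})$ for all $1\le j\le k$. In a repair, only roots can satisfy $\lambda_w$. A root satisfies it exactly when some path $(i,w_i)$ is attached to that root.

Write $\bar a$ for the bitwise complement of $a$. There are two kinds of repairs.

- For some $i$, the paths $(i,0)$ and $(i,1)$ go to the same root. That root satisfies every $\lambda_w$.
- For some $a\in\{0,1\}^k$, the paths $(i,a_i)$ go to $\rho_0$ and the others go to $\rho_1$. Then $\rho_0$ satisfies all $\lambda_w$ except $\lambda_{\bar a}$, and $\rho_1$ satisfies all except $\lambda_a$. Every $a$ arises in this way.

Let $F\subseteq\{0,1\}^k$ contain exactly one word from each pair $\{a,\bar a\}$, and put $q_F=\bigwedge_{w\in F}\lambda_w$. In every repair, some root satisfies $q_F$. If $F\neq F'$, then $F\cup F'$ contains some pair $\{a,\bar a\}$, and in the repair given by $a$ no element satisfies $q_F\wedge q_{F'}$. Lemma 4.4 gives $2^{2^{k-1}}$ elements, so $s_{\mathcal M}(n)\ge2^{2^{\Omega(\sqrt n)}}$.

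### 4.4 Schemas with No Branching Relation

It remains to treat type III when no relation is branching. Two facts of a relation then conflict exactly when they differ on a pinned attribute. Since the type is not I, there are a relation $R$ with $K_R\ne\emptyset$ and a relation $R'$ of width at least 2, possibly equal to $R$. Let $e(z,x,y)$ be the $R'$-atom with $z$ on $K_{R'}$, with $y$ on one free attribute, and with $x$ on the other free attributes.

**A GAV mapping.** Take ternary source relations $S_0,S_1$ and the tgds

$$\begin{aligned}
S_b(z,x,y)&\to e(z,x,y)\qquad(b=0,1),\\
S_0(z,x,y)\wedge S_1(z,x,y')&\to R(y,\dots,y),\\
S_0(z,x,y)\wedge S_1(z,x,y')&\to R(y',\dots,y').
\end{aligned}$$

All source facts will have first component $\kappa$, so we describe them as arcs. Start from $W_k$, and add vertices $\ell_1,\ell_2$ and $(u,1),(u,2)$ for $u\in D$. The $S_0$-arcs are

$$u\to(u,j),\qquad \ell_j\to(u,j),\qquad (u,1)\to\pi(u),\qquad (u,2)\to f(u),$$

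for $u\in D$ and $j=1,2$. The $S_1$-arcs are $(u_i,1)\to\pi(u_i')$ and $(u_i',1)\to\pi(u_i)$.

If a sub-instance keeps both an $S_0$-arc and an $S_1$-arc out of some vertex, then the last two tgds produce conflicting $R$-facts. Otherwise these tgds do not fire, and the $e$-facts, which agree on $K_{R'}$, form a solution. So the source repairs correspond to the selections $g$ of $W_k$. The queries

$$\varphi_j(x,y)=\exists s\,\big(e(\kappa,x,s)\wedge e(\kappa,\ell_j,s)\wedge e(\kappa,s,y)\big)\qquad(j=1,2)$$

define $g$ and $f$ on $D$. Thus (2) holds, and the proof of Theorem 4.1 is complete. ∎

**The copy mapping.** A repair chooses one tuple of pinned values for each nonempty relation. There are thus $n^{O(1)}$ repairs, and $P(I)$ has size $2^{n^{O(1)}}$.

For the lower bound, let $\varphi_1(x,y)=\exists z\,e(z,x,y)$. In what follows, $1\le\ell\le k$ and $u\in\{0,\dots,\ell-1\}$, and addition is modulo $\ell$.

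- If $R'=R$, take the facts $e(\ell,u,u+1)$, and let $\alpha(x)=\varphi_1(0,x)$.
- If $R'\neq R$, take the facts $e(\kappa,(\ell,u),(\ell,u+1))$ and $R((\ell,0),\dots,(\ell,0))$, and let $\alpha(x)=R(x,\dots,x)$.

In both cases there is one repair for each $\ell$, and in it $\alpha$ selects a point on a cycle of length $\ell$. Lemma 4.5 gives $\mathrm{lcm}(1,\dots,k)=2^{\Omega(k)}$ elements from $O(k^2)$ facts. Together with Sections 4.1 and 4.3, this proves Theorem 4.2. ∎

*Remark.* In [7], exchange-repairs are contrasted with the *materialize-then-repair* approach, which chases with the tgds first and repairs the target afterwards. For GAV tgds, that approach applies the copy mapping to an instance of polynomial size. For the GAV mapping above, its answers can therefore be materialized in singly exponential size, while the XR-certain answers cannot.

## 5 Recognizing XR-Universal Solutions

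We consider two decision problems for a fixed schema mapping.

- **XR-Universality.** Given a source instance $I$ and a target instance $J$, is $J$ an XR-universal solution for $I$?
- **XR-Equivalence.** Given source instances $I_1$ and $I_2$, do they have the same XR-certain answers to every CQ?

**Theorem 5.1.** *Both problems are in 2NEXPTIME for every schema mapping specified by source-to-target tgds, weakly acyclic target tgds and target egds. There is a copy mapping, with unary and binary relations and a single key constraint, for which both are 2NEXPTIME-complete under polynomial-time reductions.*

For comparison, both problems are in NP when the source instances have solutions, since one only has to compare results of the chase.

The upper bounds follow from Proposition 3.2: compute the products, and guess homomorphisms in both directions.

For the lower bounds, we use the following tiling problem, which is 2NEXPTIME-complete [15, Theorem 3]. The input is a set $\Theta$ of square tiles with coloured edges, a tile $t_0\in\Theta$, and a number $k$ in unary. With $N=2^{2^k}$, the question is whether there is a map $\tau:\{0,\dots,N-1\}^2\to\Theta$ such that $\tau(0,0)=t_0$, adjacent edges match, and all outer edges are white.

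We may assume $k\ge2$. For a direction $d\in\{1,2\}$, let $H_d$ be the set of pairs of tiles that may be consecutive in direction $d$. Let $\Theta_{d,0}$ and $\Theta_{d,1}$ be the sets of tiles allowed where the $d$-th coordinate is $0$ and $N-1$, respectively.

### 5.1 A Grid in a Product

The schema has unary relations $\mathrm{Org}$ and $\mathrm{Side}_{d,b}$, for $d\in\{1,2\}$ and $b\in\{0,1\}$. It has binary relations $\mathrm{In}_1$, $\mathrm{In}_2$, $E_0$, $E_1$, $\mathrm{Out}$, $\mathrm{Flag}$ and $\mathrm{Pick}$. The only constraint says that the first attribute of Pick is a key.

An element is *marked* if it occurs in the second column of Pick. A *weak homomorphism* preserves the facts other than Pick-facts and sends marked elements to marked elements. It need not fix constants.

We identify words in $\{0,1\}^k$ with numbers below $2^k$, most significant bit first. For such a word $w$, define

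$$\begin{aligned}
\mathrm{on}(s)&=\exists y\,z\,\big(\mathrm{Flag}(s,y)\wedge\mathrm{Pick}(z,y)\big),\\
\mathrm{step}_{d,w}(x,x')&=\exists s_0\dots s_k\,\Big(\mathrm{In}_d(x,s_0)\wedge\bigwedge_{i=1}^k\big(E_{w_i}(s_{i-1},s_i)\wedge\mathrm{on}(s_i)\big)\wedge\mathrm{Out}(s_k,x')\Big).
\end{aligned}$$

Let $Q$ be the Boolean CQ with a variable $x_p$ for each grid position $p=(p_1,p_2)$ and with the following conjuncts:

- $\mathrm{Org}(x_{(0,0)})$;
- $\mathrm{Side}_{d,0}(x_p)$ if $p_d=0$, and $\mathrm{Side}_{d,1}(x_p)$ if $p_d=N-1$;
- $\mathrm{step}_{d,w}(x_p,x_{p'})$ if $p'$ follows $p$ in direction $d$ and $w$ is the position of the least significant zero bit of $p_d$.

The query $Q$ is connected, and its truth is preserved by weak homomorphisms. It is used only in the analysis, and the reduction does not construct it.

**The instance $\mathcal A$.** This instance has $O(k)$ facts and three sorts of elements:

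- *cells* $x=(x_1,x_2)\in\{0,1\}^2$;
- *flags* $y_{i,b}$, for $1\le i\le k$ and $b\in\{0,1\}$;
- *states* $(d,x,i,c,b)$, where $d$ is a direction, $x$ is a cell, $i\in\{0,\dots,k\}$ is the *layer*, $c\in\{<,=,>\}$, and $b\in\{0,1\}$.

Its facts are the following.

1. $\mathrm{Org}((0,0))$, and $\mathrm{Side}_{d,b}(x)$ whenever $x_d=b$.
2. $\mathrm{In}_d(x,(d,x,0,=,0))$.
3. $E_e((d,x,i-1,c,b),(d,x,i,c',b'))$, for all $e,b,b'$. Here $c'=c$ if $c$ is $<$ or $>$. Otherwise $c'$ is the result of comparing $b'$ with $e$.
4. $\mathrm{Flag}((d,x,i,c,b),y_{i,b})$, for $i\ge1$.
5. $\mathrm{Out}((d,x,k,c,b),x')$ whenever $x'_{3-d}=x_{3-d}$ and
   - $(x_d,x_d')=(1,0)$, if $c$ is $<$;
   - $(x_d,x_d')=(0,1)$, if $c$ is $=$;
   - $x_d=x_d'$, if $c$ is $>$.

For $a\in\{0,1\}^k$, let $\mathcal A_a$ be $\mathcal A$ with the flags $y_{i,a_i}$ marked. In a match of $\mathrm{step}_{d,w}$ in $\mathcal A_a$, the conjunct $\mathrm{on}(s_i)$ forces the last component of $s_i$ to be $a_i$. The match therefore compares $a$ with $w$, bit by bit. So $\mathrm{step}_{d,w}(x,x')$ holds exactly when $(x,x')$ meets the condition in item 5, with $c$ the result of comparing $a$ with $w$.

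Let $\mathcal G=\prod_a\mathcal A_a$. Each element of $\mathcal G$ that occurs in a fact other than a Pick-fact consists entirely of cells, of flags, or of states. Identify a grid position $p$ with the tuple of cells whose $a$-th coordinate is (bit $a$ of $p_1$, bit $a$ of $p_2$).

In $\mathcal G$, the relations Org and Side then hold at the origin and at the respective borders. Moreover, $\mathrm{step}_{d,w}(p,p')$ holds exactly when $p'$ follows $p$ in direction $d$ and $w$ is the position of the least significant zero bit of $p_d$. Indeed, item 5 turns the bits below $w$ from 1 to 0, turns bit $w$ from 0 to 1, and leaves the others alone. Hence $Q$ holds in $\mathcal G$, and therefore in each $\mathcal A_a$.

**The instance $\mathcal B$.** Its elements are the tiles, the *states* $(d,t)$, $\mathit{idle}$ and $\mathit{off}$, two flags $\mathit{yes}$ and $\mathit{no}$, and one more element $z_0$. Its facts are the following.

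1. $\mathrm{Org}(t_0)$, and $\mathrm{Side}_{d,b}(t)$ for $t\in\Theta_{d,b}$.
2. $\mathrm{In}_d(t,(d,t))$.
3. For both values of $e$, there are $E_e$-arcs from $(d,t)$ to itself and to $\mathit{off}$, and from $\mathit{idle}$ and $\mathit{off}$ to every state.
4. $\mathrm{Flag}(s,\mathit{no})$ for every state $s$, and $\mathrm{Flag}(s,\mathit{yes})$ for every state $s\ne\mathit{off}$.
5. $\mathrm{Out}((d,t),t')$ for $(t,t')\in H_d$, and $\mathrm{Out}(\mathit{idle},t')$ and $\mathrm{Out}(\mathit{off},t')$ for every tile $t'$.
6. $\mathrm{Pick}(z_0,\mathit{yes})$.

**Lemma 5.2.** *If $Q$ holds in $\mathcal B$, then a tiling exists. If a tiling exists, then there is a weak homomorphism from $\mathcal G$ to $\mathcal B$.*

*Proof.* In a match of $\mathrm{step}_{d,w}(t,t')$ in $\mathcal B$, we have $s_0=(d,t)$, and no $s_i$ is $\mathit{off}$. So $s_k=(d,t)$, and $(t,t')\in H_d$. A match of $Q$ is therefore a tiling.

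Now let $\tau$ be a tiling. Call a state $s$ of $\mathcal G$ *live* if, for some $i\ge0$, there are facts

$$\mathrm{In}_d(p,s_0),\ E_{w_1}(s_0,s_1),\ \dots,\ E_{w_i}(s_{i-1},s_i)$$

with $s_i=s$ and with $\mathrm{on}(s_j)$ for $1\le j\le i$. The coordinates of $s$ record $d$, $p$ and $i$, so these are determined by $s$.

Map a position $p$ to $\tau(p)$. Map marked flags to $\mathit{yes}$ and the other flags to $\mathit{no}$. Map a live state to $(d,\tau(p))$. Map any other state $s$ to $\mathit{idle}$ if $\mathrm{on}(s)$ holds, and to $\mathit{off}$ if it does not.

The marks, the unary facts and the In-facts are clearly preserved. The Flag-facts are preserved because a state with a marked flag is never sent to $\mathit{off}$. An $E_e$-fact or Out-fact that starts at a non-live state is preserved by items 3 and 5.

Suppose that $s$ is live and that $E_e(s,s')$ holds. If $\mathrm{on}(s')$ holds, then $s'$ is live with the same $d$ and $p$. If not, then $s'$ is not live, because its layer is positive, and it is sent to $\mathit{off}$. In both cases the fact is preserved.

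Finally, suppose that $s$ is live and that $\mathrm{Out}(s,p')$ holds. Then $i=k$, so $\mathrm{step}_{d,w}(p,p')$ holds for some $w$. Hence $(\tau(p),\tau(p'))\in H_d$. ∎

### 5.2 From Products to Repairs

The obvious way to obtain the instances $\mathcal A_a$ as repairs is to let a key choose between $y_{i,0}$ and $y_{i,1}$. But then the constants of $\mathcal A$ lie inside the grid of the product, and a homomorphism cannot move them. We use two copies of $\mathcal A$ instead. Every repair will activate one of the copies, while each copy is unmarked in some repair.

Let $\mathcal A'$, $\mathcal A''$ and $\mathcal B$ be disjoint instances over constants, where the first two are copies of $\mathcal A$. We call them the *parts*. The source instance $I$ consists of the parts and, for all $1\le i,j\le k$, the four facts

$$\mathrm{Pick}(z_{ij},y'_{i,0}),\quad \mathrm{Pick}(z_{ij},y'_{i,1}),\quad \mathrm{Pick}(z_{ij},y''_{j,0}),\quad \mathrm{Pick}(z_{ij},y''_{j,1}),$$

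where the $z_{ij}$ are new constants. A repair $r$ chooses one of these four flags for each $z_{ij}$. We denote it by $r(z_{ij})$.

For all $i,j$, let $\mathcal K_{ij}$ be a copy of the fourth direct power of $\mathcal A$, made of fresh nulls. Let $n_{ij}$ be its element $(y_{i,0},y_{i,1},y_{j,0},y_{j,1})$. Put

$$J=\mathcal A'\cup\mathcal A''\cup\mathcal B\cup\bigcup_{i,j}\big(\mathcal K_{ij}\cup\{\mathrm{Pick}(z_{ij},n_{ij})\}\big).$$

Both $I$ and $J$ can be computed in polynomial time, and $J$ satisfies the key.

Moreover, $J$ maps homomorphically to every repair $r$. The homomorphism fixes the parts and projects each $\mathcal K_{ij}$ on the coordinate that corresponds to $r(z_{ij})$, into $\mathcal A'$ or $\mathcal A''$ as appropriate. By Proposition 3.2, $J$ is an XR-universal solution for $I$ if and only if $P(I)\to J$.

**Lemma 5.3.** *The query $Q$ holds in every repair of $I$. If $Q$ holds in $J$, then a tiling exists.*

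*Proof.* Fix a repair. If for every $i$ some $z_{ij}$ chooses a flag in $\mathcal A'$, then $\mathcal A'$ has a marked flag $y'_{i,b}$ for every $i$. Otherwise, there is an $i$ for which all $z_{ij}$ choose flags in $\mathcal A''$, and then $\mathcal A''$ has a marked flag $y''_{j,b}$ for every $j$. Either way, some $\mathcal A_a$ maps weakly into the repair, so $Q$ holds there.

Since $Q$ is connected, a match in $J$ lies within one part or within one instance $\mathcal K_{ij}\cup\{\mathrm{Pick}(z_{ij},n_{ij})\}$. In $J$, the parts $\mathcal A'$ and $\mathcal A''$ have no marked elements. In $\mathcal K_{ij}$, every state satisfying $\mathrm{on}$ has its first coordinate in layer $i$, whereas a step needs such states in both layers 1 and 2. So the match lies in $\mathcal B$, and Lemma 5.2 applies. ∎

**Lemma 5.4.** *If a tiling exists, then $P(I)\to J$.*

*Proof.* Call $z_0$ and the $z_{ij}$ *keys*. In an element of $P(I)$, either all coordinates are keys or none is. For an element $u$ of the second kind, its *pattern* is the function that sends each repair $r$ to the part containing $u_r$.

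Every fact of $P(I)$ other than a Pick-fact involves elements of a single pattern. Constants have constant patterns. Let $\eta_{ij}=(r(z_{ij}))_r$, and let $\sigma_{ij}$ be its pattern. The patterns $\sigma_{ij}$ are non-constant and pairwise distinct, and they never take the value $\mathcal B$.

We define a weak homomorphism $h$ into $J$ separately on the elements of each pattern $\sigma$. It will fix constants and send $\eta_{ij}$ to $n_{ij}$.

1. *$\sigma(r)=\mathcal B$ for some $r$.* Project on the coordinate $r$.

2. *$\sigma$ is constantly $\mathcal A'$ or constantly $\mathcal A''$.* Project on a repair in which all $z_{ij}$ choose flags in the other copy. That repair also shows that no element of this pattern is marked.

3. *$\sigma=\sigma_{ij}$.* For each of the four choices for $z_{ij}$, take a repair that makes this choice and in which all other $z_{i'j'}$ choose flags in the opposite copy of $\mathcal A$. Projection on these four coordinates maps into $\mathcal K_{ij}$. In each of the four repairs, the part given by $\sigma$ has exactly one marked element. So every marked element of this pattern, and in particular $\eta_{ij}$, is sent to $n_{ij}$.

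4. *Any other $\sigma$.* Then $\sigma$ is non-constant, with values in $\{\mathcal A',\mathcal A''\}$. For each $a$, let $r_a$ be the repair with $r_a(z_{ij})=y'_{i,a_i}$ for all $i,j$. In $r_a$, the part $\mathcal A'$ is marked as in $\mathcal A_a$, and $\mathcal A''$ is unmarked. Project on the coordinates $r_a$, and identify both copies with $\mathcal A$. This is a weak homomorphism into $\mathcal G$. Compose it with the weak homomorphism from $\mathcal G$ to $\mathcal B$ given by Lemma 5.2.

It remains to treat the tuples of keys. Each such tuple $\zeta$ occurs in exactly one fact $\mathrm{Pick}(\zeta,\eta)$. If $\zeta$ is the constant $z_{ij}$, then $\eta=\eta_{ij}$. If $\zeta$ is the constant $z_0$, then $\eta=\mathit{yes}$. In both cases the fact is preserved when $\zeta$ is fixed.

Otherwise $\zeta$ is a null. Since $h(\eta)$ is marked, we can send $\zeta$ to some $z$ with $\mathrm{Pick}(z,h(\eta))\in J$. The resulting map is a homomorphism. ∎

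### 5.3 Proof of Theorem 5.1

If a tiling exists, then $J$ is an XR-universal solution for $I$ by Lemma 5.4. If none exists, then $Q$ is XR-certain but false in $J$ by Lemma 5.3. Thus XR-Universality is 2NEXPTIME-hard.

For XR-Equivalence, let $\hat{\mathcal K}_{ij}$ be a copy of $\mathcal K_{ij}$ made of fresh constants, with $\hat n_{ij}$ corresponding to $n_{ij}$. Regard these copies as further parts, and let $\hat{\mathcal K}$ be their union. Put

$$I_1=I\cup\hat{\mathcal K},\qquad I_2=I_1\cup\{\mathrm{Pick}(z_{ij},\hat n_{ij}):1\le i,j\le k\},\qquad J'=J\cup\hat{\mathcal K}.$$

The instance $J'$ maps to every repair of $I_1$ and of $I_2$. The homomorphism is as before, except that $\mathcal K_{ij}$ is sent to $\hat{\mathcal K}_{ij}$ when $\hat n_{ij}$ is chosen.

We claim that $P(I_2)\to J'$, whether or not a tiling exists. Let $r^*$ be the repair that chooses every $\hat n_{ij}$. As in Lemma 5.4, we treat each pattern separately.

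- If the pattern is constantly $\mathcal A'$, $\mathcal A''$ or $\mathcal B$, project on $r^*$.
- If it is constantly $\hat{\mathcal K}_{ij}$, project on a repair that does not choose $\hat n_{ij}$.
- If it is non-constant, project on $r^*$, and then rename each $\hat{\mathcal K}_{ij}$ to $\mathcal K_{ij}$.

This weak homomorphism fixes constants and sends $(r(z_{ij}))_r$ to $n_{ij}$. It extends to tuples of keys as before. Hence $J'$ is an XR-universal solution for $I_2$.

If a tiling exists, then also $P(I_1)\to J'$. Indeed, a pattern that takes a value $\hat{\mathcal K}_{ij}$ at some repair $r$ is handled by projecting on $r$, and the other patterns are handled as in Lemma 5.4. So $I_1$ and $I_2$ have the same XR-certain answers.

If no tiling exists, then $Q$ is XR-certain for $I_1$. It is false in $J'$, by Lemma 5.3 and because $\hat{\mathcal K}$ has no marked elements in $J'$. So $Q$ is not XR-certain for $I_2$. ∎

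*Remark.* For copy mappings with FDs, the equivalence problem becomes trivial if unions of CQs are allowed. Suppose that $I_1$ and $I_2$ have the same consistent answers to all such unions. The disjunction of the repairs of $I_2$ holds in every repair of $I_1$, so every repair of $I_1$ contains a repair of $I_2$. The converse also holds, and maximality then shows that the two instances have the same repairs. Every fact lies in some repair, so $I_1=I_2$.

## 6 Concluding Remarks

Universal solutions extend naturally to the exchange-repair framework, but they lose their algorithmic advantages. Under target FDs, they can be doubly exponential for every target schema outside two narrow classes, and one key can make recognition 2NEXPTIME-complete. These results support the approach of [7, 8], in which the source is retained and queries are answered one at a time.

The lower bounds rely on queries of unbounded length. For CQs with a fixed number of atoms, it suffices to keep one match in $P(I)$ for each XR-certain answer, which takes polynomially many facts.

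Two questions remain open. Theorem 4.1 takes the worst case over the source-to-target tgds, and we do not know whether the growth of $s_{\mathcal M}$ can be decided for an individual mapping with GAV tgds and target egds. We also do not know whether the exponent $\sqrt n$ in case (c) of Section 4.3 can be improved to $n$.
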